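\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem,fullpage,natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\J}{\mathcal J}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}{\mathrm{pr}}

\begin{document}
\title{Relative Contrast Estimation and Inference with Inaccurate Nuisance Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Patients can be prioritized for treatment by the ratio of their conditional mean outcomes. When this ratio follows a monotone single index model, available inference for the index requires a smooth link, and requires the product of the propensity and outcome model errors to be $o(n^{-1/2})$. We determine what is possible when this product has an arbitrary small size $\eps$ in any $L_q$ norm and the link is any monotone function. The optimal error is the largest shift of the link that sampling noise and nuisance bias can jointly conceal, maximized over a shrinking band around the link. One estimator attains this rate without knowing the link. A matching local lower bound holds up to a constant factor in $\eps$, and the logarithm in the width of the band cannot be removed. In particular, under supremum norm errors, the usual product rate is necessary for root-$n$ estimation exactly when the link has a square integrable derivative. For such links and $\eps=o(n^{-1/2})$, a second step attains the efficiency bound.
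\end{abstract}

\section{Introduction}\label{sec:intro}

Treatment recommendation under limited resources calls for a ranking of patients by expected benefit. Let $X\in\mathbb R^p$ be the covariates, with $p\ge2$ fixed, $T\in\{-1,1\}$ the treatment and $Y\ge0$ the outcome. Write $\mu_t(X)$ for the conditional mean of the potential outcome under treatment $t$, and $\pi_t(X)=\pr(T=t\mid X)$. \citet{song2017} modeled the difference $\mu_1-\mu_{-1}$ by a single index, and \citet{yadlowsky} modeled the ratio parametrically. \citet{liangyu} showed that all scale-invariant contrasts give the same ranking, and studied the model
\begin{equation}\label{model}
\log\{\mu_1(X)/\mu_{-1}(X)\}=\psi_0(X^\top\beta_0),\qquad \|\beta_0\|=1,
\end{equation}
with an unknown non-decreasing link $\psi_0$.

Their main result, Theorem 6, gives an efficient and asymptotically normal estimator of $\beta_0$. It assumes that $\psi_0$ has smoothness greater than three. It also assumes that $\pi_t$ and $\mu_t$ are estimated in supremum norm at rates $n^{-\alpha_1}$ and $n^{-\alpha_2}$ with $\alpha_1+\alpha_2>1/2$, together with a further condition involving $\min(\alpha_1,\alpha_2)$. It gives no guarantee when the product condition fails, as it easily can when there are many covariates.

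Product conditions are standard in doubly robust inference \citep{cher2018}. For average effects and partially linear models with a binary treatment, the product of the errors is a minimax lower bound if nothing else is known about the nuisance functions \citep{bkw,jms}. Improvements have therefore used more information about those functions or their learners \citep{bonvini,gu2026}. Model \eqref{model} offers another resource. Every part of the link carries information about $\beta_0$, and a given bias does less harm where the link is steep. An estimator can trade variance for bias by concentrating on the steep parts, provided that it can find them from biased data.

We characterize this trade-off for every monotone link and every $L_q$ norm. Theorem \ref{thm:upper} gives an estimator and a confidence set, and Theorem \ref{thm:lower} gives the matching local lower bound. Theorem \ref{thm:log} shows that not knowing where the link is steep can cost a factor $\log n$. Theorem \ref{thm:eff} recovers the efficient limit of \citet{liangyu} with one weak derivative and $L_2$ nuisance rates. The resulting rates differ markedly from $n^{-1/2}+\eps$. For a square root cusp, $\alpha_1+\alpha_2>1/4$ suffices for root-$n$ estimation. For a jump, the error is $O_p(\log n/n)$ even if the propensity score has a small fixed error and the outcome model is inconsistent.

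Several ideas come from earlier work. Moduli of continuity and the choice of weights by convex duality are developed in \citet{donoho}, and for approximately valid moment conditions in \citet{ak}. Benchmarks specific to one function appear in \citet{cailow}, and for location estimation in \citet{compton} and \citet{wanggao}. Multiscale bands for monotone curves are studied by \citet{dumbgen}. The rates for a known cusp or jump without bias are classical \citep{ih}, and \citet{bgh} obtain efficient estimation in ordinary regression with a smooth monotone link. We also use rank correlation \citep{han}, pairwise differences \citep{hp}, and the mixture arguments of \citet{robins} and \citet{ingster}.

\section{Modeling the relative contrasts and the nuisance errors}\label{sec:model}

We observe $n$ independent copies of $(X,T,Y)$. We assume consistency, no interference and no unmeasured confounding, so that $\mu_t(X)=E(Y\mid X,T=t)$. Put $S=\mu_1+\mu_{-1}$ and $U_0=X^\top\beta_0$. Model \eqref{model} is equivalent to
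\[
\mu_1(X)/S(X)=G(U_0),\qquad G=e^{\psi_0}/(1+e^{\psi_0}).
\]
We call $G$ the link and write $\nu$ for its Stieltjes measure. The covariates are scaled so that $\|X\|\le1$, and $G$ is right-continuous and constant on each side of $[-1,1]$.

Estimates $\widehat\pi_t$ and $\widehat\mu_t$ come from an independent sample and are treated as fixed. Their error enters through
\[
e(X)=\sum_{t=\pm1}|\widehat\pi_t(X)-\pi_t(X)|\,|\widehat\mu_t(X)-\mu_t(X)|.
\]
We are given $q\in[1,\infty]$ and a bound $\eps$ on $\|e\|_{L_q(P)}$. Supremum norm rates correspond to $q=\infty$, and $L_2$ rates to $q=1$. Let $q'$ be the conjugate exponent. For functions on the line, $\|\cdot\|_q$ refers to Lebesgue measure.

Write $D_\delta G(u)=G(u+\delta)-G(u)$. We say that a shift $\delta\in(0,1]$ is \emph{hidden} for $G$ at level $\eps$ if there are $v_1,v_2\ge0$ with
\begin{equation}\label{hidden}
D_\delta G\le v_1+v_2,\qquad \|v_1\|_2\le n^{-1/2},\qquad \|v_2\|_q\le\eps .
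\end{equation}
Here $v_1$ is the part lost in noise and $v_2$ is the part that bias can imitate. For $q=\infty$ the condition reads $n\int(D_\delta G-\eps)_+^2\le1$. Let $\rho(G,\eps)$ be the supremum of the hidden shifts.

The link itself can be learned only up to a band. Fix $h_0>0$ and put $\tau_h=\{\log n/(nh)\}^{1/2}$. Let $\N_\kappa(G)$ consist of the non-decreasing functions $\widetilde G$ with values in $[\inf G,\sup G]$ such that
\[
G(u-h)-\kappa\tau_h\le\widetilde G(u)\le G(u+h)+\kappa\tau_h\qquad(u\in\mathbb R,\ 0<h\le h_0).
\]
To stay away from regions with few observations, we fix a trimming interval $\J=(j_-,j_+]$. Let $\J_k$ be $\J$ extended by $kh_0$ on each side. Let $G_\J$ equal $G$ on $[j_-,j_+]$ and be constant on either side. Our rate is
\begin{equation}\label{rate}
r_\kappa(G,\eps)=\sup\{\rho(\widetilde G,\eps):\widetilde G\in\N_\kappa(G_\J)\}.
\end{equation}

\section{Estimation}\label{sec:est}

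In this section we describe a first step that attains \eqref{rate}, and a second step that is efficient when the bias is negligible.

\subsection{Pseudo-outcomes and the efficient score}

Define
\[
A^{(t)}=\widehat\mu_t(X)+1\{T=t\}\frac{Y-\widehat\mu_t(X)}{\widehat\pi_t(X)},\qquad A=A^{(1)},\qquad W=A^{(1)}+A^{(-1)}.
\]
When $\widehat\pi_t$ is bounded below,
\begin{equation}\label{dr}
E(A\mid X)=SG(U_0)+O\{e(X)\},\qquad E(W\mid X)=S+O\{e(X)\}.
\end{equation}
Thus, up to bias, $A_iW_j-A_jW_i$ has conditional mean $S_iS_j\{G(U_{0i})-G(U_{0j})\}$. Comparing two patients in this way requires no estimate of the link.

Let $A^\circ,W^\circ$ be formed with the true $\pi_t,\mu_t$, and let $\sigma_t^2=\mathrm{var}(Y\mid X,T=t)$. Put
\[
Q=\frac{S}{\{1-G(U_0)\}^2\sigma_1^2/\pi_1+G(U_0)^2\sigma_{-1}^2/\pi_{-1}},\qquad
m(u)=\frac{E(QSX\mid U_0=u)}{E(QS\mid U_0=u)}.
\]
Since $G'=G(1-G)\psi_0'$, the efficient score in Theorem 3 of \citet{liangyu} and its variance are
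\[
\ell_*=G'(U_0)Q\{X-m(U_0)\}\{A^\circ-G(U_0)W^\circ\},\qquad
\Omega=E\big[G'(U_0)^2QS\{X-m(U_0)\}^{\otimes2}\big].
\]

\subsection{The first step: search with bias-aware weights}

Fix a small tuning constant $\eta>0$ and split the sample into halves. Given a unit vector $b$ and a scale $\delta$, write $U=X^\top b$ and $\Pi_b=I-bb^\top$. A \emph{segment} is an interval $(x,y]\subset\J_2$ with endpoints in $\delta\mathbb Z$.

On the first half, estimate $E(A1\{U\in I\})$ and $E(W1\{U\in I\})$ for each segment $I$ by medians of $\lceil32\log n\rceil$ block means. Let $\widehat g_I$ be their ratio clipped to $[0,1]$, or zero if the denominator is not positive. Index by $j$ the pairs $(I,I')$ of segments with $I$ to the left of $I'$, and let $H_j$ be the convex hull of the pair. Set
\[
l_j=\widehat g_{I'}-\widehat g_I-(\tau_{|I|}+\tau_{|I'|})/\eta .
\]
For coefficients $c_j\ge0$ put $w_c=\sum_jc_j1_{H_j}$, and solve the convex program
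\begin{equation}\label{program}
\widehat\Gamma(b,\delta)=\max\Big\{\delta\sum_jc_jl_j-\frac\eps\eta\|w_c\|_{q'}:\ c\ge0,\ \|w_c\|_2\le n^{1/2}\Big\}.
\end{equation}
The objective is the detectable signal minus the worst bias, and the constraint fixes the noise level. Let $w$ be an optimal weight, and let $\bar w$ be its convolution with the probability density $\delta/\{2(\delta+|u|)^2\}$. On the second half, of size $N$, compute
\begin{equation}\label{direction}
d(b,\delta)=\frac{n}{N(N-1)}\sum_{i\ne j}1\{|U_i-U_j|\le n^{-1}\}\,\bar w(U_i)(A_iW_j-A_jW_i)\Pi_b(X_i-X_j).
\end{equation}
Algorithm \ref{alg1} moves along this direction with decreasing step sizes. Put $R_m=\eta(1-\eta^2/4)^m$. Let $\delta_m\in[R_m,2R_m)$ be a power of two, and let $M$ be the first $m$ with $R_m<1/(\eta n)$. Let $\mathcal B_m$ be a fixed maximal $\eta^2R_m/4$-separated subset of the unit sphere.

\begin{algorithm}[ht]
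\caption{Estimation of $\beta_0$ given $(q,\eps)$}\label{alg1}
Maximize $\sum_{i\ \mathrm{odd}}(A_iW_{i+1}-A_{i+1}W_i)\,\mathrm{sign}\{b^\top(X_i-X_{i+1})\}$ over unit vectors $b$. Let $b_0$ be the point of $\mathcal B_0$ nearest to the maximizer\;
For $m=0,\dots,M-1$, compute $d=d(b_m,\delta_m)$ and $y=b_m+\eta R_md/\|d\|$, with $y=b_m$ if $d=0$. Let $b_{m+1}$ be the point of $\mathcal B_m$ nearest to $y/\|y\|$\;
Return $\widehat\beta=b_M$\;
\end{algorithm}

The algorithm also yields a confidence set. For $a\ge1$, let $\widehat m$ be the first $m<M$ with $\widehat\Gamma(b_m,\delta_m)^2<a\log n$, or $M$ if there is none. Let $\mathcal C_a$ be the closed ball with center $b_{\widehat m}$ and radius $R_{\widehat m}$.

\subsection{The second step: efficiency augmentation}

Suppose that $n^{1/2}\eps\to0$, and let $b$ be a first step estimate. Let $k\asymp n^{-1/16}$ be a power of two. Using the grid $k^2\mathbb Z$, let $\check g(u)=\sum A_i/\sum W_i$, where the sums are over the observations whose $U_i$ is in the same bin as $u$. Call a bin populated if it holds at least a fraction $k^4$ of the observations. If the bins of $u$ and $u+k$ are both populated, let $\widehat\gamma(u)$ be $\{\check g(u+k)-\check g(u)\}/k$ clipped to $[0,(n^{1/2}\eps)^{-1/2}]$. Otherwise put $\widehat\gamma(u)=0$.

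Next group $N$ new observations by $U_i$ into the finer bins $B$ of the grid $k^{12}\mathbb Z$. On each such bin $\widehat\gamma$ has a constant value $\gamma_B$. Let $\widehat Q$ estimate $Q$, and let $\widehat S=\max(\widehat\mu_1+\widehat\mu_{-1},1/K)$, where $1/K$ is a lower bound for $S$. With $\mathsf D_B=\sum_{j\in B}\widehat Q_j\widehat S_j$, sum over non-empty bins to obtain
\begin{align}
\widehat\Psi&=\frac1N\sum_B\frac{\gamma_B}{\mathsf D_B}\sum_{i,j\in B}\widehat Q_i\widehat Q_jA_iW_j(X_i-X_j),\label{psi}\\
\widehat\Omega&=\frac1N\sum_B\frac{\gamma_B^2}{2\mathsf D_B}\sum_{i,j\in B}\widehat Q_i\widehat Q_j\widehat S_i\widehat S_j(X_i-X_j)^{\otimes2}.\label{omega}
\end{align}

\begin{algorithm}[ht]
\caption{Efficient estimation of $\beta_0$}\label{alg2}
Split the data into halves, and the first half into three equal parts\;
Fit $\widehat\pi_t,\widehat\mu_t,\widehat Q$ on the first part, $b$ by Algorithm \ref{alg1} on the second, and $\widehat\gamma$ on the third\;
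On the second half compute $\widehat\Sigma=(\Pi_b\widehat\Omega\Pi_b)^+$ and $b+\widehat\Sigma\widehat\Psi$, where $+$ denotes the pseudo inverse\;
Exchange the halves and repeat. Let $\widetilde\beta$ be the normalized average of the two updates and $\widetilde\Sigma$ the average of the two matrices\;
\end{algorithm}

\section{Theoretical properties}\label{sec:theory}

We use the following conditions, in which $K\ge2$ is a constant.

\begin{enumerate}[label=(C.\arabic*)]
\item\label{C1} $G$ is non-decreasing and $\nu(\J)\ge1/K$.
\item\label{C2} $\|X\|\le1$. There is a vector $\omega$ with $\omega^\top\beta_0=1$ and $\|\omega\|\le K$ such that, for $Z=X-U_0\omega$, the index $U_0$ has a conditional density $f(u\mid Z)$ with $E\sup_uf(u\mid Z)\le K$. There is a set $\mathcal Z$ with $\pr(Z\in\mathcal Z)\ge1/K$ such that $f\ge1/K$ on $\J_4\times\mathcal Z$ and $\mathrm{var}(v^\top Z\mid Z\in\mathcal Z)\ge\|v\|^2/K$ for all $v\perp\beta_0$.
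\item\label{C3} $S\ge1/K$, $E(Y^2\mid X,T)\le K$, $|\widehat\mu_t|\le K$ and $\pi_t,\widehat\pi_t\in[1/K,1]$.
\item\label{C4} $\|e\|_{L_q(P)}\le\eps$.
\end{enumerate}

Condition \ref{C2} holds if $X$ has a density bounded above and below on a convex body and the closure of $\J_4$ is interior to the range of the index. It also permits discrete covariates, because $Z$ needs no density. It is not nested with the design condition of \citet{liangyu}, which asks for smoothness of $E(X\mid X^\top\beta)$. We assume no smoothness of the design or of the nuisance functions.

\begin{theorem}\label{thm:upper}
There is $\eta_0=\eta_0(K,p,h_0)>0$ with the following property. Fix $\eta\le\eta_0$, and put $\kappa=14/\eta$ and $r=r_\kappa(G,\kappa\eps)$. There are $C,n_0,\eps_0>0$, depending only on $K,p,h_0,\eta$, such that under \ref{C1}--\ref{C4}, for all $q\in[1,\infty]$, $n\ge n_0$ and $\eps\le\eps_0$:
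\begin{enumerate}[label=(\alph*)]
\item $\pr(\|\widehat\beta-\beta_0\|>xr)\le C/x$ for all $x>0$, and $n^{-1}\le r\le C(n^{-1/2}+\eps)$.
\item With probability at least $1-C/a-C/n$, the ball $\mathcal C_a$ contains $\beta_0$ and has radius at most $Car\log n$.
\end{enumerate}
\end{theorem}

The estimator does not depend on $G$, and the bounds are uniform over all links satisfying \ref{C1}. The proof uses the nuisance errors only through \eqref{dr} and bounded conditional second moments. It therefore also covers a bounded bias of size $\eps$ caused by unmeasured confounding.

For the lower bounds, fix a covariate law that satisfies \ref{C2} at every unit vector in a fixed neighborhood of $\beta_0$. The uniform law on the unit ball is an example. Let $\mathcal G$ be a class of links with values in $[1/K,1-1/K]$. Consider all triples $(P,\widehat\pi,\widehat\mu)$ with this covariate law, a binary outcome, an index in that neighborhood and a link in $\mathcal G$. We require \ref{C4}, and \ref{C3} with a sufficiently large constant depending only on $K$. Let $\mathcal R_n(\mathcal G,\eps)$ be the infimum of the $s$ for which some estimator has error at most $s$ with probability at least $3/4$ for every triple. Estimators may use $\widehat\pi$, $\widehat\mu$ and the covariate law.

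\begin{theorem}\label{thm:lower}
There are constants $c,C_0>0$, not depending on $G,n,q,\eps$, such that for every link $G$ with values in $[1/K,1-1/K]$:
\begin{enumerate}[label=(\alph*)]
\item $\mathcal R_n(\{G\},C_0\eps)\ge c\,\rho(G,\eps)$.
\item If \ref{C1} holds and $G-G_\J$ is $K$-Lipschitz, then $\mathcal R_n\{\N_\kappa(G),C_0\eps\}\ge c\,r_\kappa(G,\eps)$ for every $\kappa>0$ and $n\ge n_0(\kappa)$.
\end{enumerate}
\end{theorem}

Part (a) applies even when the link is known. By part (b), the error of $\widehat\beta$ at $G$ is at most a constant times the minimax error over the band around $G$, with $\eps$ multiplied by a constant. The Lipschitz requirement only ensures that trimming discards no exceptionally steep part of the link.

The band contains a factor $\log n$. Let $r^\circ_\kappa$ be defined as in \eqref{rate}, with $(nh)^{-1/2}$ in place of $\tau_h$. The next result shows that no estimator satisfies Theorem \ref{thm:upper}(a) with $r^\circ_\kappa$, whatever the constant $\kappa$.

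\begin{theorem}\label{thm:log}
Let $q=\infty$, $\kappa\ge1$, and let $K$ be large enough. There are $\eps_n\asymp(\log n/n)^{1/3}$ and finite classes $\mathcal G_n$ of links satisfying \ref{C1} such that, for large $n$,
\[
\max_{G\in\mathcal G_n}r^\circ_\kappa(G,\kappa\eps_n)\le C\eps_n/\log n,\qquad \mathcal R_n(\mathcal G_n,\eps_n)\ge c\,\eps_n .
\]
\end{theorem}

We finally return to the regime of \citet{liangyu}, and keep the law of the data fixed.

\begin{theorem}\label{thm:eff}
Assume \ref{C1}--\ref{C3} and $\eta\le\eta_0$. Suppose that \ref{C4} holds with probability tending to one, with $q=1$ and $n^{1/2}\eps\to0$. Suppose that $G$ is absolutely continuous with $G'\in L_2$, and that $\sigma_t^2\ge1/K$. Let $\widehat\pi_t,\widehat\mu_t,\widehat Q$ be consistent in $L_2(P)$, with $\widehat Q$ between two positive constants. Then $\Omega$ has rank $p-1$, $\widetilde\Sigma\to\Omega^+$ in probability, and
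\[
n^{1/2}(\widetilde\beta-\beta_0)=\Omega^+n^{-1/2}\sum_{i=1}^n\ell_{*i}+o_p(1)\ \rightsquigarrow\ N(0,\Omega^+).
\]
\end{theorem}

If $\alpha_1+\alpha_2>1/2$, one may take $\eps=n^{-1/2}/\log n$. No separate rate is required of $\widehat\pi_t$, $\widehat\mu_t$ or $\widehat Q$.

\section{Examples}\label{sec:examples}

In this section we evaluate the rates. The link is fixed and satisfies \ref{C1}, and $\kappa$ is fixed. We abbreviate $\rho=\rho(G,\eps)$ and $r=r_\kappa(G,\kappa\eps)$, and take $\eps$ small. In (c) and (d), we assume $[-2h_0,2h_0]\subset\J$.

\begin{corollary}\label{cor}
\begin{enumerate}[label=(\alph*)]
\item For every $q$, a Lipschitz link has $\rho\asymp r\asymp n^{-1/2}+\eps$. If $G$ is absolutely continuous with $G'\in L_2$ and $n^{1/2}\eps\to\infty$, then $n^{1/2}\rho\to\infty$.
\item If $q=\infty$ and $\nu$ has no square integrable density on $\J$, there is a sequence $\eps$ with $n^{1/2}\eps\to\infty$ and $r=o(n^{-1/2})$.
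\item Let $q=\infty$, $\eps=n^{-\alpha}$ with $\alpha>0$, and $G(u)=1/2+\mathrm{sign}(u)|u|^\lambda/4$ on $[-1,1]$. Up to powers of $\log n$, both $\rho$ and $r$ equal $n^{-s}$, where
\[
s=\begin{cases}\min\{1/(2\lambda+1),\ \alpha/\lambda\},&0<\lambda\le1/2,\\
\min\{1/2,\ (2\lambda-1)\alpha+1-\lambda,\ \alpha/\lambda\},&1/2<\lambda\le1.\end{cases}
\]
\item Let $G=1/4+1_{[0,\infty)}/2$. For $q<\infty$, $n^{-1}+\eps^q\lesssim\rho$ and $r\lesssim n^{-1}\log n+\eps^q$. For $q=\infty$, $r\lesssim n^{-1}\log n$ whenever $\eps$ is below a constant.
\end{enumerate}
\end{corollary}

Take $q=\infty$ and links as in Theorem \ref{thm:lower}(b). Parts (a) and (b), with Theorems \ref{thm:upper} and \ref{thm:lower}, show that $\eps=O(n^{-1/2})$ is necessary for root-$n$ estimation exactly when $G$ has a square integrable derivative. In (c), $\alpha$ plays the role of $\alpha_1+\alpha_2$. For $\lambda\le1/2$, the threshold for root-$n$ estimation is $\alpha=\lambda/2$. For $1/2<\lambda<1$ it is $\alpha=1/2$, but below that threshold the error is polynomially smaller than $\eps$. The choice of norm matters. Because $\|D_\delta G\|_1\le\delta$, every link has $\rho\ge\eps$ when $q=1$.

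\section{Conclusion}

The nuisance accuracy needed to estimate a relative contrast index depends on the shape of the link, and \eqref{rate} describes this dependence. Some limitations remain. The analyst must supply $\eps$ and a trimming interval, and $\eta$ must be small relative to the constants in the conditions. The upper and lower bounds match only up to a constant factor in $\eps$. Theorem \ref{thm:log} shows that the logarithm is needed in general, but not that it is needed for each link and each $\eps$. Outside the setting of Theorem \ref{thm:eff}, we provide a conservative confidence ball and no limit distribution.

\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\large\bf Supplemental Materials}\end{center}

\section{Preliminaries}

In Lemmas \ref{lem:shift}--\ref{lem:direction}, $c$ and $C$ depend only on $K,p,h_0$, and not on $\eta$ or $q$. Elsewhere they may depend on the fixed quantities in the statement being proved. On random variables, a prime denotes an independent copy. Put $\theta=\|b-\beta_0\|$.

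Suppose that $\theta\le2\eta$ and $\eta$ is small. Then $b^\top\omega\in[1/2,3/2]$, $U=b^\top Z+(b^\top\omega)U_0$ and $|U-U_0|\le\theta$. Conditioning on $Z$ shows that $U$ has a density $f_b\le2K$, with $f_b\ge c$ on $\J_3$. Hence
\[
e_b(u)=E\{e(X)\mid U=u\}f_b(u)\quad\text{satisfies}\quad\|e_b\|_q\le C\eps .
\]
For any unit $b$, put $b_\perp=\Pi_{\beta_0}b$. Given $Z,Z'\in\mathcal Z$, the variable $b^\top(Z'-Z)$ is symmetric, is bounded by $C\|b_\perp\|$, and has variance at least $2\|b_\perp\|^2/K$. Therefore
\begin{equation}\label{spread}
\pr\{Z,Z'\in\mathcal Z,\ b^\top(Z'-Z)\ge c\|b_\perp\|\}\ge c.
\end{equation}
We also use the following inequality, valid for any non-decreasing $F$ and $x<y$:
\begin{equation}\label{mass}
\delta\{F(y)-F(x)\}\le\int_{x-\delta}^yD_\delta F .
\end{equation}

\begin{lemma}\label{lem:shift}
(a) Let $F$ be non-decreasing, $D_\delta F\le v_1+v_2$ with $v_1,v_2\ge0$, and let $k\ge1$ be an integer. Then $D_{\delta/k}F\le\bar v_1+\bar v_2$, where $\|\bar v_1\|_2\le k^{-1/2}\|v_1\|_2$ and $\|\bar v_2\|_q\le\|v_2\|_q$.

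(b) Under \ref{C1}, $n^{-1}\le r_\kappa(G,\eps)\le6K(n^{-1/2}+\eps)$ for $n\ge n_0(\kappa)$.
\end{lemma}

\begin{proof}
(a) For $0\le j<k$ let $p_j(u)=D_{\delta/k}F(u+j\delta/k)/D_\delta F(u)$, with $0/0=0$. Then $\sum_jp_j\le1$ and $D_{\delta/k}F(u)\le\{p_j(v_1+v_2)\}(u-j\delta/k)$. Average over $j$, taking $\bar v_i=k^{-1}\sum_j(p_jv_i)(\cdot-j\delta/k)$. By convexity, $\|\bar v_1\|_2^2\le k^{-1}\sum_j\|p_jv_1\|_2^2\le\|v_1\|_2^2/k$, and $\|\bar v_2\|_q\le\|v_2\|_q$.

(b) Since $\|D_\delta G_\J\|_2^2\le\|D_\delta G_\J\|_1\le\delta$, the shift $1/n$ is hidden. Any $\widetilde G\in\N_\kappa(G_\J)$ increases across the closure of $\J_1$ by at least $1/K-2\kappa\tau_{h_0}\ge1/(2K)$. By \eqref{mass} and H\"older's inequality on $[-2,1]$, a hidden shift satisfies $\delta/(2K)\le3(n^{-1/2}+\eps)$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

Throughout, $r=r_\kappa(G,\kappa\eps)$ and $\kappa=14/\eta$. The first lemma shows that the program finds enough signal and certifies what it finds.

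\begin{lemma}\label{lem:weights}
Fix $b$ and $\delta$ with $\theta\le\delta$ and $1/(\eta n)\le\delta\le2\eta$. Put $\widehat\Gamma=\widehat\Gamma(b,\delta)$ and $\Lambda=\delta\int_{\J_3}\bar w\,d\nu$. There is an event determined by the first half, of probability at least $1-Cn^{-2}$, on which
\begin{equation}\label{certify}
12\Lambda\ge\widehat\Gamma+\frac{\eps}{2\eta}\|w\|_{q'},\qquad\delta\le(49\widehat\Gamma^2+1)r .
\end{equation}
\end{lemma}

\begin{proof}
For a segment $I$, put $s_I=E(S1\{U\in I\})\ge c|I|$ and $g_I=E\{SG(U_0)1\{U\in I\}\}/s_I$. Then
\[
G(\inf I-\delta)\le g_I\le G(\sup I+\delta).
\]
The variables $A1\{U\in I\}$ and $W1\{U\in I\}$ have variance at most $C|I|$. Apply Chebyshev's inequality within blocks and Hoeffding's inequality across blocks. Each median is then within $C|I|\tau_{|I|}$ of its target, except with probability $n^{-4}$. There are at most $Cn^2$ segments, and we work on the event that all these bounds hold. By \eqref{dr},
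\[
|\widehat g_I-g_I|\le C_1\Big(\tau_{|I|}+|I|^{-1}\int_Ie_b\Big).
\]
Indeed, this is the usual bound for a ratio if the errors are below $s_I/2$, and otherwise it follows from $\widehat g_I,g_I\in[0,1]$. Let $H_j^\delta$ be $H_j$ extended by $\delta$ on each side. Since $|I|,|I'|\ge\delta$, for $\eta\le1/C_1$ we obtain
\begin{align}
\delta l_j&\le\delta\nu(H_j^\delta)+C_1\int_{H_j}e_b,\label{lup}\\
\delta l_j&\ge\delta\{G(\inf I'-\delta)-G(\sup I+\delta)-2(\tau_{|I|}+\tau_{|I'|})/\eta\}-C_1\int_{H_j}e_b .\label{llow}
\end{align}
The smoothed version of $1_{H_j}$ is at least $1/12$ on $H_j^\delta\subset\J_3$. Multiply \eqref{lup} by the optimal $c_j$ and sum. This gives $12\Lambda\ge\widehat\Gamma+(1/\eta-C)\eps\|w\|_{q'}$, and hence the first claim.

For the second claim, homogeneity in \eqref{program} gives, for every $c\ge0$,
\[
\delta\sum_jc_jl_j\le\widehat\Gamma n^{-1/2}\|w_c\|_2+\frac\eps\eta\|w_c\|_{q'}=\max_{v_1,v_2}\int w_c(v_1+v_2).
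\]
The maximum is over non-negative step functions on the segments with $\|v_1\|_2\le\widehat\Gamma n^{-1/2}$ and $\|v_2\|_q\le\eps/\eta$. These form a compact convex set. The minimax theorem, with $c$ in the simplex, gives one pair with $\int_{H_j}(v_1+v_2)\ge\delta l_j$ for all $j$. Put $v=v_1+v_2+C_1e_b$. By \eqref{llow}, the expression in braces there is at most $\delta^{-1}\int_{H_j}v$ for every $j$.

The band $\N_\kappa(G_\J)$ consists of the non-decreasing functions between
\[
G^-(u)=G(j_-)\vee\sup_{h\le h_0}\{G_\J(u-h)-\kappa\tau_h\},\qquad
G^+(u)=G(j_+)\wedge\inf_{h\le h_0}\{G_\J(u+h)+\kappa\tau_h\}.
\]
Both envelopes are non-decreasing, and $G^-\le G_\J\le G^+$. We claim that
\begin{equation}\label{hall}
G^-(t-3\delta)-G^+(s+3\delta)\le\delta^{-1}\int_s^tv\qquad(s\le t).
\end{equation}
This is immediate if the first term equals $G(j_-)$ or the second equals $G(j_+)$. Otherwise take $h,h'\in(0,h_0]$, and put $x=j_-\vee(s+3\delta+h)$ and $y=j_+\wedge(t-3\delta-h')$. It suffices to bound $G(y)-G(x)-\kappa\tau_h-\kappa\tau_{h'}$ when $x<y$. Choose segments with
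\[
\sup I\in(x-2\delta,x-\delta],\quad|I|\in[h,h+\delta),\quad\inf I'\in[y+\delta,y+2\delta),\quad|I'|\in[h',h'+\delta).
\]
Their hull lies in $[s,t]\cap\J_2$. As $\kappa\ge2/\eta$, the bound for this pair proves \eqref{hall}.

Now define
\[
F(t)=\inf_{s\le t}\Big\{G^+(s+3\delta)+\delta^{-1}\int_s^tv\Big\},\qquad\widetilde G=G^-\vee(F\wedge G^+).
\]
The function $F$ is non-decreasing, and its increments are at most those of $\delta^{-1}\int v$. By \eqref{hall}, $G^-(t-3\delta)\le F(t)\le G^+(t+3\delta)$. Hence $\widetilde G\in\N_\kappa(G_\J)$ and $F(t-3\delta)\le\widetilde G(t)\le F(t+3\delta)$. It follows that
\[
D_\delta\widetilde G(t)\le\delta^{-1}\int_{t-3\delta}^{t+4\delta}v .
\]
By Young's inequality, the right side is the sum of a function with $L_2$ norm at most $7\widehat\Gamma n^{-1/2}$ and a function with $L_q$ norm at most $7(1/\eta+C)\eps\le\kappa\eps$. Apply Lemma \ref{lem:shift}(a) with $k=\lfloor49\widehat\Gamma^2\rfloor+1$. The shift $\delta/k$ is hidden for $\widetilde G$ at level $\kappa\eps$, so $\delta/k\le r$.
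\end{proof}

\begin{lemma}\label{lem:direction}
In Lemma \ref{lem:weights}, suppose also that $\theta\ge\delta/4$. There is $c_*=c_*(K,p,h_0)>0$ such that, on the event of that lemma and conditionally on the first half, $d=d(b,\delta)$ satisfies
\[
\pr\{d\ne0,\ (\beta_0-b)^\top d\ge c_*\theta\|d\|\}\ge1-C/\widehat\Gamma^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $\widehat\Gamma>0$. The smoothing kernel gives $\bar w(u)\le9\bar w(t)$ whenever $|u-t|\le2\delta$. It also gives $\bar w\le C\delta\|w\|_1$ off $\J_3$ and $\bar w\ge c\delta\|w\|_1$ on $\J$. Thus \ref{C1} implies $\delta\int\bar w\,d\nu\le C\Lambda$.

By \eqref{dr}, the mean of $d$ differs from
\[
\bar d=nE\big[1\{|U-U'|\le n^{-1}\}\bar w(U)SS'\{G(U_0)-G(U_0')\}\Pi_b(X-X')\big]
\]
by at most $C\int\bar we_b\le C\eps\|w\|_{q'}\le C\eta\Lambda$, where the last step uses \eqref{certify}. Let $\mathcal E_t$ be the event that $|U-U'|\le1/n$ and $U_0\wedge U_0'<t\le U_0\vee U_0'$. On this event $|U-t|\le2\delta$, so $\pr(\mathcal E_t)\le C\delta/n$. Write $|G(U_0)-G(U_0')|$ as an integral with respect to $\nu$. Fubini's theorem then gives $\|\bar d\|\le C\Lambda$.

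For a lower bound, note that
\[
(\beta_0-b)^\top\Pi_b(X-X')=(U_0-U_0')-(\beta_0^\top b)(U-U').
\]
The second term contributes at most $C\Lambda/n$ in absolute value. The first has the sign of $G(U_0)-G(U_0')$, so
\[
(\beta_0-b)^\top\bar d\ge cn\int_{\J_3}\bar w(t)E(|U_0-U_0'|1_{\mathcal E_t})\,d\nu(t)-C\Lambda/n .
\]
Put $\xi=b^\top(Z'-Z)/b^\top\omega$. By \eqref{spread}, with probability at least $c$ we have $Z,Z'\in\mathcal Z$ and $c\delta\le\xi\le C\delta$. In this case $\xi>1/n$, since $n\delta\ge1/\eta$. For $t\in\J_3$, consider the region
\[
U_0\in[t,t+\xi/2],\qquad|U_0-U_0'-\xi|\le1/(2n).
\]
It lies in $\J_4^2$ and has area $\xi/(2n)$. Since $U-U'=(b^\top\omega)(U_0-U_0'-\xi)$, the event $\mathcal E_t$ occurs there, with $U_0-U_0'\ge\xi/2$. Hence $E(|U_0-U_0'|1_{\mathcal E_t})\ge c\delta^2/n$. For small $\eta$ we conclude that $(\beta_0-b)^\top\bar d\ge c\theta\Lambda$.

The kernel of the U-statistic \eqref{direction} has second moment at most $Cn\|\bar w\|_2^2$. Its conditional expectations given either argument have second moments at most $C\|\bar w\|_2^2$. The Hoeffding decomposition gives $E\|d-Ed\|^2\le C\|\bar w\|_2^2/n\le C$. By Chebyshev's inequality, $\|d-\bar d\|$ is below a small fixed multiple of $\Lambda$, except with probability $C/\Lambda^2\le C/\widehat\Gamma^2$. The claim follows.
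\end{proof}

\begin{lemma}\label{lem:pilot}
If $\eps\le\eps_0(\eta)$, then $\pr(\|b_0-\beta_0\|>R_0)\le C/n$.
\end{lemma}

\begin{proof}
Divide the criterion in Algorithm \ref{alg1} by the number of pairs. Its expectation is within $C\eps$ of
\[
\Phi(b)=E\big[SS'\{G(U_0)-G(U_0')\}\,\mathrm{sign}\{b^\top(X-X')\}\big].
\]
Half-spaces form a VC class, and the summands have a square integrable envelope. The supremum of the centered criterion therefore has second moment at most $C/n$ \citep[Theorem 2.14.1]{vw}. Also,
\[
\Phi(\beta_0)-\Phi(b)\ge c\int_\J\pr\{U_0'<t\le U_0,\ b^\top(X-X')<0\}\,d\nu(t).
\]
Let $\theta\ge\eta/2$. If $\|b_\perp\|\ge\eta/4$, use \eqref{spread} and take $U_0'<t\le U_0$ within a small multiple of $\eta$ of $t$. Otherwise $\|b+\beta_0\|\le\eta/2$, so $b^\top\omega<0$, and it suffices that $b^\top(Z'-Z)\ge0$. In both cases the probability is at least $c(\eta)>0$. So the maximizer is within $\eta/2$ of $\beta_0$, except with probability $C/n$. Rounding adds at most $\eta^3/4$.
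\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\eta\le\min(c_*/2,1/4)$. Suppose that $\|b_m-\beta_0\|\le R_m$. If this distance is below $R_m/2$, any step gives $\|y-\beta_0\|\le(1/2+\eta)R_m$. Otherwise, if the direction is as in Lemma \ref{lem:direction},
\[
\|y-\beta_0\|^2\le R_m^2(1-c_*\eta+\eta^2)\le R_m^2(1-\eta^2).
\]
Because $d\perp b_m$, we have $\|y\|\ge1$. Normalizing $y$ is thus a projection onto the unit ball, and it does not increase the distance to $\beta_0$. Rounding adds at most $\eta^2R_m/4$. In both cases $\|b_{m+1}-\beta_0\|\le R_{m+1}$.

At step $m$, the iterate lies in a fixed net, and at most $C$ points of that net are within $R_m$ of $\beta_0$. We apply Lemmas \ref{lem:weights} and \ref{lem:direction} to these deterministic points, so the dependence of $b_m$ on the data causes no difficulty. Since $M\le C\log n$, all the events of Lemmas \ref{lem:weights} and \ref{lem:pilot} hold together with probability at least $1-C/n$.

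(a) We may assume $1/\eta\le x\le2n$. Let $m_*\le M$ be the first $m$ with $R_m<xr$. For $m<m_*$, \eqref{certify} gives $\widehat\Gamma^2\ge\delta_m/(98r)$ at every relevant net point. The probability that any required direction fails is at most $\sum_{m<m_*}Cr/\delta_m\le C/x$. If none fails, $\|b_{m_*}-\beta_0\|\le R_{m_*}$. Each later step moves the iterate by at most $2\eta R_m$, so $\|\widehat\beta-\beta_0\|\le(1+8/\eta)xr$. Rescaling $x$ and using Lemma \ref{lem:shift}(b) proves (a).

(b) The probability that a required direction fails at a net point with $\widehat\Gamma^2\ge a\log n$ is at most $CM/(a\log n)\le C/a$. If none fails, $\|b_{\widehat m}-\beta_0\|\le R_{\widehat m}$. If $\widehat m<M$, \eqref{certify} gives $R_{\widehat m}\le(49a\log n+1)r$. Otherwise $R_{\widehat m}<1/(\eta n)\le r/\eta$.
\end{proof}

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:log}}

Let $g$ be a function of $x$ with values in $[1/K,1-1/K]$. Write $P_g$ for the law with $\pi_t=1/2$ and Bernoulli outcomes with means $\mu_1^g=s_0g$ and $\mu_{-1}^g=s_0(1-g)$. Here $s_0=s_0(K)$ is a small constant.

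\begin{lemma}\label{lem:mix}
For two such functions $g$ and $g_*$, there is a finite family of laws with $\mu_1/S=g$, with $\pi_t$ and $S$ bounded below by a constant depending only on $K$, and with
\[
|\pi_t-1/2|+|\mu_t-\mu_t^{g_*}|\le C|g-g_*|^{1/2}.
\]
The family can be chosen so that a mixture of its $n$-fold products is arbitrarily close to $P_{g_*}^n$ in total variation.
\end{lemma}

\begin{proof}
Let $\zeta=\tanh\{(\mathrm{logit}\,g_*-\mathrm{logit}\,g)/2\}$, so that $|\zeta|\le\min(C|g-g_*|,1-c)$. Put $z_1=|\zeta|^{1/2}$ and $z_2=\mathrm{sign}(\zeta)z_1$. For a sign function $\varsigma(x)$, set
\[
\pi_t=\frac{1+t\varsigma z_1}2,\qquad\mu_t=\mu_t^{g_*}\frac{1+\varsigma z_2}{1+t\zeta}.
\]
These are probabilities for small $s_0$, and they satisfy the stated bounds. Moreover, $\log(\mu_1/\mu_{-1})=\mathrm{logit}\,g$. Averaging over $\varsigma=\pm1$ turns $\pi_t$ into $1/2$ and $\pi_t\mu_t$ into $\mu_t^{g_*}/2$.

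Partition the covariate space into $L$ sets of equal probability, and choose $\varsigma$ independently and uniformly on each. Given covariates that fall in distinct sets, the mixture agrees with $P_{g_*}^n$. The total variation distance is therefore at most $n^2/L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Take a hidden shift $\delta\ge\rho(G,\eps)/2$ and a large fixed integer $k$. Choose a unit vector $\beta_1$ at distance $\theta=\delta/k$ from $\beta_0$, and put $g_i(x)=G(x^\top\beta_i)$. Then
\[
|g_1-g_0|\le D_\theta G(U_0)+D_\theta G(U_0-\theta).
\]
By Lemma \ref{lem:shift}(a) and the bound on the density of $U_0$, there is $g_*$ lying pointwise between $g_0$ and $g_1$ such that
\[
\|g_*-g_0\|_{L_2(P)}\le C(kn)^{-1/2},\qquad\|g_1-g_*\|_{L_q(P)}\le C\eps .
\]
Supply $\widehat\pi_t=1/2$ and $\widehat\mu_t=\mu_t^{g_*}$. The law $P_{g_0}$ has index $\beta_0$ and $e=0$. The laws of Lemma \ref{lem:mix} for $(g_1,g_*)$ have index $\beta_1$ and $\|e\|_{L_q(P)}\le C_0\eps$. The Kullback--Leibler divergence of $P_{g_0}^n$ from $P_{g_*}^n$ is at most $C/k$. For large $k$, the mixture is therefore within $1/4$ of $P_{g_0}^n$ in total variation. An estimator with error below $\theta/2$ with probability $3/4$ under all these laws would force that distance to be at least $1/2$. This proves (a).

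(b) Write $r=r_\kappa(G,\eps)$, and choose $\widetilde G\in\N_\kappa(G_\J)$ with $\rho(\widetilde G,\eps)\ge r/2$. Since $G-G_\J$ is non-decreasing, $G^\sharp=\widetilde G+G-G_\J$ belongs to $\N_\kappa(G)$. We have $D_\delta(G-G_\J)\le K\delta1_{[-2,1]}$. Both parts of Lemma \ref{lem:shift} now show that $\delta=cr$ is hidden for $G^\sharp$ at level $2\eps$, if $c$ is small. Apply (a) to $G^\sharp$ and enlarge $C_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Let $G^\circ(u)=1/2+u/4$ on $[-1,1]$, $\Delta=(c_1\log n/n)^{1/3}$ and $\eps_n=\Delta/(16\kappa)$. Choose $L\asymp1/\Delta$ disjoint intervals of length $\Delta$ in the interior of $\J$. Let $G_j$ equal $G^\circ$ outside the $j$th interval. Inside it, let $G_j$ be constant except for a jump of size $\Delta/4$ at the midpoint. Put $\mathcal G_n=\{G_1,\dots,G_L\}$.

Set $h=256\kappa^2/(n\Delta^2)$. A link in the band without the logarithm around $(G_j)_\J$ increases by at least $\Delta/8$ within distance $h$ of the jump. For $\delta\ge4h$, its $\delta$-increment is thus at least $\Delta/8$ on a set of length $\delta/2$. If $\delta$ were hidden at level $\kappa\eps_n$, we would have $n\delta\Delta^2/512\le1$, which is false. Hence $r_\kappa^\circ(G_j,\kappa\eps_n)\le4h\le C\eps_n/\log n$.

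For the lower bound, take $\|\beta_1-\beta_0\|=\theta=c\eps_n$ and $g^\circ(x)=G^\circ(x^\top\beta_0)$. Supply $\widehat\pi_t=1/2$ and $\widehat\mu_t=\mu_t^{g^\circ}$. For $i=0,1$, put
\[
g_{ij}(x)=g^\circ(x)+(G_j-G^\circ)(x^\top\beta_i).
\]
The law $P_{g_{0j}}$ has index $\beta_0$, link $G_j$ and $e=0$. Apply Lemma \ref{lem:mix} with $g=G_j(x^\top\beta_1)$ and $g_*=g_{1j}$, for which $|g-g_*|\le\theta/4$. Its laws have index $\beta_1$, link $G_j$, and $e\le C\theta^{1/2}(\theta^{1/2}+\Delta)\le\eps_n$ for small $c$ and large $n$.

It remains to compare the mixtures $L^{-1}\sum_jP_{g_{ij}}^n$ for $i=0,1$. For fixed $i$, the functions $g_{ij}-g^\circ$ are bounded by $\Delta/8$ and have disjoint supports of probability at most $C\Delta$. The one-observation likelihood ratios with respect to $P_{g^\circ}$ therefore have inner product one for distinct $j$, and second moments at most $1+C\Delta^3$. Each mixture has $\chi^2$ divergence from $P_{g^\circ}^n$ at most
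\[
L^{-1}\exp(Cn\Delta^3)=L^{-1}n^{Cc_1},
\]
which tends to zero for small $c_1$. The testing argument above gives $\mathcal R_n(\mathcal G_n,\eps_n)\ge\theta/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:eff}}

Clearly $\Omega\beta_0=0$. For $v\perp\beta_0$, $v^\top\{X-m(U_0)\}$ equals $v^\top Z$ minus a function of $U_0$. By \ref{C2}, $v^\top\Omega v\ge c\|v\|^2\int_\J G'^2$, so the rank is $p-1$. Theorem \ref{thm:upper} gives $\theta=O_p(n^{-1/2})$. Conditioning on the relevant training data and passing to subsequences, we treat $b$ and the nuisance estimates as deterministic, with $\theta=O(n^{-1/2})$.

We use two continuity facts as $b\to\beta_0$. First, for bounded measurable $\phi$, the density $f_b^\phi$ of the signed measure $E\{\phi(X)1(U\in\cdot)\}$ converges in $L_1$. To see this, condition on $Z$, and use continuity of affine substitutions in $L_1$ and dominated convergence. Second, $E\{G'(U)-G'(U_0)\}^2\to0$. This follows from $f_b\le2K$ by approximating $G'$ in $L_2$ with continuous functions. Neither fact needs $\|b\|=1$.

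\emph{Step 1: the derivative.} Consider the bins of width $k^2$. The variances of the empirical means of $A$, $W$ and $1$ restricted to a bin sum over bins to $O(1/n)$. By \eqref{dr}, their biases relative to $SG(U_0)$, $S$ and $1$ are $O(\eps)$. Thus all these errors are uniformly $O_p(n^{-1/2})$. On populated bins,
\[
G(u-2k^2)-o_p(k)\le\check g(u)\le G(u+2k^2)+o_p(k)
\]
uniformly, because $n^{-1/2}/k^4=o(k)$. The difference quotient of $\check g$ therefore lies, up to $o_p(1)$, between $\{G(u+k\mp2k^2)-G(u\pm2k^2)\}/k$. Both of these converge to $G'$ in $L_2$.

The unpopulated bins have total probability $O_p(k^2)$. Since $\|f_b(\cdot-k)-f_b\|_1\to0$, the probability that $U+k$ falls in one of them also tends to zero. Finally, $G'\ge0$ and the clipping level diverges. Hence
\begin{equation}\label{gamma}
E\{\widehat\gamma(U)-G'(U_0)\}^2\to0\ \text{in probability},\qquad\|\widehat\gamma\|_\infty\eps=o(n^{-1/2}).
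\end{equation}

We now also condition on $\widehat\gamma$. Let $E_N$ be the average over the evaluation half, and write $\gamma_i=\widehat\gamma(U_i)$. Call a bounded array $z_i$ \emph{negligible} if $E_N\|z\|=o_p(1)$. By \eqref{gamma} and integrability of $G'(U_0)^2$, a negligible array satisfies
\begin{equation}\label{negl}
E_N[\{\gamma^2+G'(U_0)^2\}\|z\|]=o_p(1).
\end{equation}

\emph{Step 2: centering within bins.} Let $h=k^{12}\asymp n^{-3/4}$. For a fine bin $B$, let $u_B$ be its left endpoint and $N_B$ its count. Put
\[
\lambda_B=\frac{\sum_{j\in B}\widehat Q_jS_j}{\mathsf D_B},\qquad\bar X_B=\frac{\sum_{j\in B}\widehat Q_jS_jX_j}{\sum_{j\in B}\widehat Q_jS_j}.
\]
Attach these quantities to each $i\in B$. Then $\lambda_B-1$ is negligible, by consistency of $\widehat S$. So is $1/N_B$, because there are $O(1/h)=o(N)$ bins.

We claim that $\bar X_B-m(U_{0i})$ is negligible. For bounded $\phi$, the histogram $\widehat f^\phi=(Nh)^{-1}\sum_{j\in B}\phi(X_j)$ has expected $L_1$ distance $O\{(Nh)^{-1/2}\}$ from its mean. Its mean is the bin average of $f_b^\phi$, which tends to $f_{\beta_0}^\phi$ in $L_1$. Replacing $Q$ by $\widehat Q$ in $\phi$ changes the histogram by $o_p(1)$ in $L_1$. For continuous $\widetilde m$, therefore,
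\[
E_N\{\widehat QS\|\bar X_B-\widetilde m(u_B)\|\}=\int\|\widehat f^{\widehat QSX}-\widetilde m(u_B)\widehat f^{\widehat QS}\|\,du\to E\{QS\|m(U_0)-\widetilde m(U_0)\|\}
\]
in probability. Since $\max_i|u_B-U_{0i}|\to0$, approximating $m$ by $\widetilde m$ proves the claim.

The matrix \eqref{omega} equals $E_N\{\gamma^2\widehat Q\widehat S(X-\widehat X_B)^{\otimes2}\}$, where $\widehat X_B$ is the $\widehat Q\widehat S$-weighted bin mean. The difference $\widehat X_B-\bar X_B$ is negligible. By \eqref{gamma} and \eqref{negl}, $\widehat\Omega\to\Omega$ in probability. As $\Pi_b\to\Pi_{\beta_0}$ and the rank is $p-1$, also $\widehat\Sigma\to\Omega^+$.

\emph{Step 3: expansion of $\widehat\Psi$.} Write $A_i=\bar A_i+a_i$ and $W_i=\bar W_i+w_i$, where the bars denote conditional means given $X_i$. The diagonal terms in \eqref{psi} vanish. The other terms split into a mean part, a linear part and a quadratic part.

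In the mean part, replacing $(\bar A,\bar W)$ by $(SG(U_0),S)$ costs at most $C\|\widehat\gamma\|_\infty E_Ne=o_p(n^{-1/2})$. What remains is
\[
E_N\big[\gamma\lambda_B\widehat QS(X-\bar X_B)\{G(U_0)-G(u_B)\}\big],
\]
where $G(u_B)$ may be subtracted because of the centering. We have $E\{G(U)-G(u_B)\}^2\le Ch^2\|G'\|_2^2=o(1/n)$. Integrating along the line from $b$ to $\beta_0$ and using the second continuity fact,
\[
G(U_0)-G(U)=G'(U_0)X^\top(\beta_0-b)+o(n^{-1/2})\quad\text{in }L_2(P).
\]
By the Cauchy--Schwarz inequality and Step 2, the mean part is $\Omega(\beta_0-b)+o_p(n^{-1/2})$.

The linear part is
\[
\frac1N\sum_B\sum_{i\in B}\frac{\gamma_i\widehat Q_i}{\mathsf D_B}\sum_{j\in B}\widehat Q_j(a_i\bar W_j-w_i\bar A_j)(X_i-X_j).
\]
Use Step 2, \eqref{dr} and the uniform continuity of $G$. After removing the factor $\gamma_i/N$, the coefficients of $a_i$ and $w_i$ differ negligibly from $Q_i\{X_i-m(U_{0i})\}$ and $-G(U_{0i})Q_i\{X_i-m(U_{0i})\}$. Furthermore, the conditional variance of $a_i-G(U_{0i})w_i-\{A_i^\circ-G(U_{0i})W_i^\circ\}$ is negligible, by $L_2$ consistency of $\widehat\pi_t$ and $\widehat\mu_t$. Given the covariates, the difference between the linear part and $E_N\ell_*$ is thus centered, with variance $o_p(1/n)$ by \eqref{gamma} and \eqref{negl}.

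The quadratic part is a sum of terms $a_iw_j$ over $i\ne j$ in the same bin, with coefficients $O\{\gamma_B/(NN_B)\}$. It is conditionally centered, with variance at most $CN^{-1}E_N(\gamma^2/N_B)=o_p(1/n)$.

Therefore $\widehat\Psi=\Omega(\beta_0-b)+E_N\ell_*+o_p(n^{-1/2})$. Since $\Omega^+\Omega=\Pi_{\beta_0}$ and $\beta_0^\top(b-\beta_0)=-\theta^2/2$, the update equals $\beta_0+\Omega^+E_N\ell_*+o_p(n^{-1/2})$. Average over the two halves. The leading term is orthogonal to $\beta_0$, so normalization changes the average by $o_p(n^{-1/2})$. The central limit theorem completes the proof.\qed

\section{Proof of Corollary \ref{cor}}

(a) For a Lipschitz link, $D_\delta G\le C\delta1_{[-2,1]}$, and the same bound holds for $G_\J$. This gives the lower bounds on $\rho$ and $r$. The argument of Lemma \ref{lem:shift}(b) gives both upper bounds. If $G'\in L_2$, fix $x$ and choose $y$ with $x\|(G'-y)_+\|_2\le1$. For $\delta=xn^{-1/2}$, take $v_1(u)=\int_u^{u+\delta}(G'-y)_+$ and $v_2=\delta y1_{[-2,1]}$. Then $\delta$ is hidden for large $n$, and $x$ is arbitrary.

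(b) Fix $x,y>0$ and let $\eps=yn^{-1/2}$. Suppose that $\delta=xn^{-1/2}$ is hidden at level $\kappa\eps$ for some $\widetilde G_n\in\N_\kappa(G_\J)$, for infinitely many $n$. Then $D_\delta\widetilde G_n/\delta$ is bounded in $L_2[-2,2]$. Also $\widetilde G_n\to G_\J$ at continuity points, so $D_\delta\widetilde G_n/\delta$ converges as a distribution to the restriction of $\nu$ to $\J$. By weak compactness that restriction has an $L_2$ density, a contradiction. Hence $r\le xn^{-1/2}$ for large $n$. Let $x\to0$ and $y\to\infty$ slowly enough.

(c) Let $t_0=(\log n/n)^{1/(2\lambda+1)}+\eps^{1/\lambda}$, and take $t\in[Ct_0,h_0]$. Every $\widetilde G\in\N_\kappa(G_\J)$, as well as $G$ itself, satisfies $\widetilde G(2t)-\widetilde G(-2t)\ge t^\lambda/4$. By \eqref{mass}, a hidden shift $\delta\le t$ obeys
\begin{equation}\label{cusp}
\delta t^\lambda/4\le(5t/n)^{1/2}+\kappa\eps(5t)^{1-1/q}.
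\end{equation}
For large $C$ this fails at $\delta=t$. Every hidden shift is therefore below $t$ and obeys \eqref{cusp}. For $\lambda\le1/2$, take $t=Ct_0$. For $\lambda>1/2$, take the point of $[Ct_0,h_0]$ nearest to $1/(n\eps^2)$. This gives the upper bounds.

Conversely, $D_\delta G(u)\le C\delta(|u|+\delta)^{\lambda-1}1_{[-2,1]}(u)$, and likewise for $G_\J$. Thus $\|D_\delta G\|_\infty\le C\delta^\lambda$. The $L_2$ norm is at most $C\delta^{\min(\lambda+1/2,1)}$, with an extra logarithmic factor when $\lambda=1/2$. These bounds settle all cases except $\lambda>1/2$ with $\lambda/(2\lambda+1)<\alpha<1/2$. In that case put $t=1/(n\eps^2)$, and split $D_\delta G$ at $|u|=t$. The inner part has $L_2$ norm at most $C\delta t^{\lambda-1/2}$, and the outer part is at most $C\delta t^{\lambda-1}$. Hence $\delta=c\eps t^{1-\lambda}=c\eps^{2\lambda-1}n^{\lambda-1}$ is hidden.

(d) Inequality \eqref{cusp} holds with $\lambda=0$ for $C\log n/n\le t\le h_0$. It fails at $\delta=t$ when $t=C(\log n/n+\eps^q)$ and $q<\infty$. It also fails at $\delta=t=C\log n/n$ when $q=\infty$ and $\eps$ is small. The lower bound follows from $\|D_\delta G\|_2\le\delta^{1/2}$ and $\|D_\delta G\|_q\le\delta^{1/q}$.\qed

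\begin{thebibliography}{}
\bibitem[Armstrong and Koles\'ar, 2021]{ak} Armstrong, T.~B. and Koles\'ar, M. (2021). Sensitivity analysis using approximate moment condition models. {\em Quant. Econ.}, 12:77--108.

\bibitem[Balabdaoui et~al., 2019]{bgh} Balabdaoui, F., Groeneboom, P., and Hendrickx, K. (2019). Score estimation in the monotone single-index model. {\em Scand. J. Stat.}, 46:517--544.

\bibitem[Balakrishnan et~al., 2023]{bkw} Balakrishnan, S., Kennedy, E.~H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

\bibitem[Bonvini et~al., 2024]{bonvini} Bonvini, M., Kennedy, E.~H., Dukes, O., and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

\bibitem[Cai and Low, 2015]{cailow} Cai, T.~T. and Low, M.~G. (2015). A framework for estimation of convex functions. {\em Statist. Sinica}, 25:423--456.

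\bibitem[Chernozhukov et~al., 2018]{cher2018} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. {\em Econom. J.}, 21:C1--C68.

\bibitem[Compton and Valiant, 2025]{compton} Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

\bibitem[Donoho, 1994]{donoho} Donoho, D.~L. (1994). Statistical estimation and optimal recovery. {\em Ann. Statist.}, 22:238--270.

\bibitem[D\"umbgen, 2003]{dumbgen} D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. {\em Bernoulli}, 9:423--449.

\bibitem[Gu et~al., 2026]{gu2026} Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

\bibitem[Han, 1987]{han} Han, A.~K. (1987). Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. {\em J. Econometrics}, 35:303--316.

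\bibitem[Honor\'e and Powell, 2005]{hp} Honor\'e, B.~E. and Powell, J.~L. (2005). Pairwise difference estimators for nonlinear models. In {\em Identification and Inference for Econometric Models}. Cambridge University Press.

\bibitem[Ibragimov and Has'minskii, 1981]{ih} Ibragimov, I.~A. and Has'minskii, R.~Z. (1981). {\em Statistical Estimation: Asymptotic Theory}. Springer.

\bibitem[Ingster and Suslina, 2003]{ingster} Ingster, Y.~I. and Suslina, I.~A. (2003). {\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Jin et~al., 2025]{jms} Jin, J., Mackey, L., and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

\bibitem[Liang and Yu, 2020]{liangyu} Liang, M. and Yu, M. (2020). Relative contrast estimation and inference for treatment recommendation. arXiv:2010.13904.

\bibitem[Robins et~al., 2009]{robins} Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. {\em Electron. J. Statist.}, 3:1305--1321.

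\bibitem[Song et~al., 2017]{song2017} Song, R., Luo, S., Zeng, D., Zhang, H.~H., Lu, W., and Li, Z. (2017). Semiparametric single-index model for estimating optimal individualized treatment strategy. {\em Electron. J. Statist.}, 11:364--384.

\bibitem[van der Vaart and Wellner, 1996]{vw} van der Vaart, A.~W. and Wellner, J.~A. (1996). {\em Weak Convergence and Empirical Processes}. Springer.

\bibitem[Wang and Gao, 2026]{wanggao} Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

\bibitem[Yadlowsky et~al., 2021]{yadlowsky} Yadlowsky, S., Pellegrini, F., Lionetto, F., Braune, S., and Tian, L. (2021). Estimation and validation of ratio-based conditional average treatment effects using observational data. {\em J. Am. Stat. Assoc.}, 116:335--352.
\end{thebibliography}
\end{document}
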